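# How Fast Must the Observer Be? Sharp Thresholds for Output-Based Value Iteration in the Output Regulation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-based value iteration (VI) runs a model-free observer, waits until the observer error is small, and then omits this error from a quadratic data equation. We study when this step is valid in the output regulation algorithms of Lin and Huang, for exosystems with imaginary spectrum.

Consider a single-output plant, either controllable or disturbance-free, under a non-resonant multitone experiment. Let $\alpha$ be the growth rate of the data, $\mu$ the largest decay rate of an uncontrollable mode (zero if there is none), and $\lambda>\mu$ the decay rate of the observer error. For almost every sampling period, and outside a set of waiting times $t_0$ of density zero, the error in the learned Riccati equation is $\exp((\alpha+2\mu-\lambda+o(1))t_0)$. Thus waiting succeeds if $\lambda>\alpha+2\mu$, and amplifies the error if $\lambda<\alpha+2\mu$. In the latter range we exhibit plants on which VI never stops for at least half of all waiting times. We also exhibit a first-order plant on which no accurate solution of the learned equation gives a nearly optimal gain.

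With two outputs, the algorithm's rank condition guarantees success without any waiting. With three or more outputs, that condition never holds.

## I. Introduction

Adaptive dynamic programming computes optimal feedback gains from measured trajectories. For continuous-time linear systems, reference [2] gave a policy iteration method that starts from a stabilizing gain. Reference [3] removed this requirement by value iteration (VI), so that the data may come from an unstable system. Reference [4] extended both methods to output feedback through a model-free observer, and [5] recast that design as state feedback for an auxiliary system. Lin and Huang [1] carried the approach over to output regulation and allowed plants that are only stabilizable.

These output-based methods collect data after a waiting time $t_0$ and treat the observer error as zero. In discrete time, reference [6] argued that the resulting error in the learned solution can be reduced by making the reconstruction error small. The recent reduced parameterizations [7], [8] retain the approximation, and [8] proves convergence for the ideal error-free data. Other designs compensate for the transient [9] or include its modes in a linear data equation [10], [11]. To our knowledge, it has not been determined when waiting is enough.

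The difficulty is that the data equation is quadratic. The omitted term is the observer error multiplied by a state that may grow, while some regressors are squares of modes that decay. Using the rates $\alpha,\mu,\lambda$ of the abstract, our contributions are the following. Items 1)–3) concern single-output plants under Assumptions 1–3 below, and hold for generic sampling periods and waiting times.

1) We find the exact exponential rate of the error in Algorithm 3 of [1]. It is $\alpha+2\mu-\lambda$ for controllable or disturbance-free plants, and is never larger.

2) For these plants, the rate for the reduced Algorithm 4 of [1] is at most $2\alpha+3\mu-\lambda$. Equality holds for constant exogenous signals and a generic initial matrix. The saving in unknowns can therefore double the required observer speed.

3) Below the threshold, we give conditions under which Algorithm 3 never stops for at least half of all waiting times, whatever its step sizes. We also give conditions under which no solver of its learned equation can recover the optimal gain.

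4) For every input and sampling, the rank condition of [1] makes waiting unnecessary with two outputs, and cannot hold with three or more.

5) For single-output plants, a finite difference of the data removes the threshold and reduces the number of unknowns.

Section II recalls the algorithms, and Section III treats several outputs. Section IV proves the thresholds, and Section V removes them. Sections VI and VII contain examples and conclusions.

**Notation.** We write $\partial=d/dt$. An *exponential polynomial* is a finite sum $f=\sum_\sigma f_\sigma(t)e^{\sigma t}$ with polynomial coefficients. Its *exponents* are the $\sigma$ with $f_\sigma\ne0$. Its *rate* $\gamma(f)$ is their largest real part, with $\gamma(0)=-\infty$. Its *leading part* $f^\circ$ consists of the terms with $\operatorname{Re}\sigma=\gamma(f)$.

"For most $t_0$" means outside a subset of $[0,\infty)$ of density zero. We write $\varphi\lesssim e^{\kappa t_0}$ if, for each $\iota>0$, $\varphi\le e^{(\kappa+\iota)t_0}$ for most $t_0$. We write $\varphi\simeq e^{\kappa t_0}$ if also $\varphi\ge e^{(\kappa-\iota)t_0}$ for most $t_0$.

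## II. Preliminaries and Problem Formulation

### A. The Augmented Auxiliary System of [1]

Consider
$$\dot x=Ax+Bu+Ev,\qquad y=Cx,\qquad e=Cx+Fv,\qquad \dot v=Sv, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y,e\in\mathbb R^p$ and $v\in\mathbb R^q$, $q\ge1$. The plant is *disturbance-free* if $E=0$. The next two assumptions hold throughout.

**Assumption 1.** $(A,B)$ is stabilizable, $(A,C)$ is observable, and $\begin{bmatrix}A-\sigma I&B\\C&0\end{bmatrix}$ has full row rank at each eigenvalue $\sigma$ of $S$.

**Assumption 2.** The eigenvalues of $S$ lie on the imaginary axis. The signal $v$ is known, and its components are linearly independent functions.

Let $\chi=\det(sI-A)$. Let $\chi_u$, of degree $r$, be the characteristic polynomial of the uncontrollable part of $(A,B)$.

Choose a monic Hurwitz polynomial $\Lambda$ of degree $n$, with companion pair $(\mathcal A,b)$, and a minimal $p$-copy internal model $(G_1,G_2)$ of $S$. The controller state $\rho=\operatorname{col}(\zeta,z)\in\mathbb R^N$ obeys
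$$\dot\zeta=(I_{m+p}\otimes\mathcal A)\zeta+B_\zeta u+E_\zeta y,\qquad \dot z=G_1z+G_2e,$$
where $[B_\zeta\ E_\zeta]=I_{m+p}\otimes b$.

We use the following facts from [1, Sections II-B and IV-A]. Take $L$ with $\det(sI-A+LC)=\Lambda$. There is a matrix $M$ with
$$M(sI-I\otimes\mathcal A)^{-1}[B_\zeta\ E_\zeta]=(sI-A+LC)^{-1}[B\ L].$$
For a suitable $X'$, the error $e_x=M\zeta+X'v-x$ satisfies $\dot e_x=(A-LC)e_x$. With $\eta=-Ce_x$,
$$y=CM\zeta+CX'v+\eta,\qquad \dot\rho=A_\rho\rho+B_\rho u+E_\rho v+L_\rho\eta, \tag{2}$$
where $E_\rho$ is constant and
$$B_\rho=\begin{bmatrix}B_\zeta\\0\end{bmatrix},\quad L_\rho=\begin{bmatrix}E_\zeta\\G_2\end{bmatrix},\quad A_\rho=F_0+L_\rho[CM\ \ 0],\quad F_0=\operatorname{blockdiag}(I\otimes\mathcal A,G_1).$$
The pair $(A_\rho,B_\rho)$ is stabilizable. If $A_\rho+B_\rho K$ is Hurwitz, then $u=K\rho$ solves the output regulation problem [1, Theorem 3].

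### B. The VI Algorithms

Fix $Q>0$ and $R>0$, and put
$$\mathcal R(P)=A_\rho^TP+PA_\rho+Q-PB_\rho R^{-1}B_\rho^TP.$$
Let $P^*>0$ solve $\mathcal R(P^*)=0$, and let $K^*=-R^{-1}B_\rho^TP^*$. For symmetric $H,P$ and $Y\in\mathbb R^{q\times N}$, define
$$f_{H,Y}=\rho^TH\rho+2v^TY\rho,\qquad g_P=2\eta^TL_\rho^TP\rho.$$
Let $\mathcal Q$ be the space of the signals $f_{H,Y}$. By (2),
$$\partial(\rho^TP\rho)-2u^TB_\rho^TP\rho=f_{H,Y}+g_P,\qquad H=A_\rho^TP+PA_\rho,\quad Y=E_\rho^TP. \tag{3}$$

Let $\Psi f\in\mathbb R^J$ list the integrals of $f$ over $[t_0+(i-1)h,\,t_0+ih]$, $i=1,\dots,J$. Unless stated otherwise, $J\ge N(N+1)/2+qN$ is fixed. The *rank condition* of [1] says that $(H,Y)\mapsto\Psi f_{H,Y}$ is injective. The *fit* of a signal $g$ in a space $\mathcal V$ is the $\hat g\in\mathcal V$ that minimizes $\|\Psi(g-\hat g)\|$.

*Algorithm 3 of [1]* applies $\Psi$ to (3), omits $g_P$, and solves for $(H,Y)$. We use least squares when the system is overdetermined. The error in $(H,Y)$ is then the coefficient pair of the fit of $g_P$ in $\mathcal Q$. Denote its $H$-part by $\mathcal D(P)$. The map $\mathcal D$ is linear, and the learned Riccati operator is
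$$\hat{\mathcal R}=\mathcal R+\mathcal D.$$

Starting from $P_0>0$ and $j=0$, the algorithm forms $P_k+\epsilon_k\hat{\mathcal R}(P_k)$.

- If this matrix is outside $\mathcal B_j=\{P\ge0:\|P\|\le b_j\}$, it resets to $P_0$ and increases $j$.
- Otherwise, if $\|\hat{\mathcal R}(P_k)\|<\varepsilon$, it stops and returns $-R^{-1}B_\rho^TP_k$.
- Otherwise, it accepts the matrix as $P_{k+1}$.

Here $b_j\uparrow\infty$, $\epsilon_k>0$, $\sum\epsilon_k=\infty$ and $\sum\epsilon_k^2<\infty$. We take $\varepsilon$ so small that $\theta=2\varepsilon\|Q^{-1}\|<1$.

*Algorithm 4 of [1]* solves the data equation once, at $P_0$, to estimate $E_\rho$. Afterwards it solves only for $H$. Let $Y_0$ be the $Y$-part of the fit of $g_{P_0}$ in $\mathcal Q$. The error $\mathcal D'(P)$ of this algorithm is the coefficient of the fit, in $\mathcal Q_0=\{f_{H,0}\}$, of
$$g_P-2v^TY_0P_0^{-1}P\rho. \tag{4}$$

**Problem 1.** Determine the size of $\mathcal D$ and $\mathcal D'$ as $t_0\to\infty$, and its effect on the iteration.

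A small error is harmless. Robustness results of this kind are known [12], and we prove the version we need.

**Lemma 1.** For any stabilizable pair in place of $(A_\rho,B_\rho)$, if $\|\mathcal D\|$ is small enough, then the iteration stops with a stabilizing gain, and $(1-\theta)P^*\le P_k\le(1+\theta)P^*$.

*Proof:* Every solution of $\dot P=\mathcal R(P)$ with $P(0)\ge0$ converges to $P^*$ [13]. It is positive definite at positive times, being a finite-horizon optimal cost with $Q>0$. By compactness, all solutions starting in a compact set $\mathcal K$ of positive semidefinite matrices reach $\|\mathcal R\|<\varepsilon/2$ within a common time $\bar t$.

If the steps and $\|\mathcal D\|$ are small, Gronwall's inequality keeps the iterates, computed without resets, uniformly close to these solutions on $[0,\bar t+1]$. Some iterate then has $\|\hat{\mathcal R}\|<\varepsilon$.

Take $\mathcal K=\{P_0\}$. The solution stays in a compact set of positive definite matrices. Hence there is $j_0$ such that, after $j_0$ resets, the algorithm stops without a further reset. Taking $\mathcal K=\mathcal B_{j_0}\cup\{P_0\}$ shows that no earlier run continues forever.

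The algorithm therefore stops in this set, and $\|\mathcal R(P_k)\|<2\varepsilon$ for small $\|\mathcal D\|$. So $P_k\ge0$ solves the Riccati equation with a weight between $(1-\theta)Q$ and $(1+\theta)Q$. It is the stabilizing solution for that weight, and comparing optimal costs gives the bounds. $\square$

## III. Plants with More Than One Output

Let $\mathcal C$ be the controllable subspace of $(A_\rho,B_\rho)$. For controllable plants, the count in part (i) below is due to [7]. The same polynomial argument appears in [11, Lemma 1].

**Lemma 2.**

(i) $\dim\mathcal C^\perp=(p-1)n+r$.

(ii) For any locally integrable input and $\psi\in\mathcal C^\perp$,
$$\psi^T\rho=X_\psi v+w_\psi,\qquad (\Lambda\chi_u)(\partial)w_\psi=0.$$
The constant row $X_\psi$ is linear in $\psi$, and vanishes if $E=0$.

(iii) If $p=1$, the uncontrollable eigenvalues of $(A_\rho,B_\rho)$ are the roots of $\chi_u$.

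*Proof:* The subspace $\{\zeta=0\}$ is $A_\rho$-invariant and carries the spectrum of $G_1$. By stabilizability it lies in $\mathcal C$. We may thus restrict attention to functionals of $\zeta$. These correspond bijectively to polynomial rows $(\mathsf a,\mathsf b)$ of degree less than $n$, through the distributional identity
$$\Lambda(\partial)\psi^T\rho=\mathsf a(\partial)y-\mathsf b(\partial)u.$$
Put $o=\sum_k\mathsf a_kCA^k$. Differentiating $y=Cx$ gives
$$\mathsf a(\partial)y=ox+\mathsf b_0(\partial)u+o'v.$$
Here $\mathsf b_0$ and $o'$ are linear in $\mathsf a$, $\deg\mathsf b_0<n$, and $o'=0$ if $E=0$.

Now $\psi\perp\mathcal C$ exactly when the transfer function from $u$ to $\psi^T\rho$ vanishes. This means that $\mathsf b=\mathsf b_0$ and that $o$ annihilates the controllable subspace of $(A,B)$. By observability, $\mathsf a\mapsto o$ is onto. Hence $\dim\mathcal C^\perp=pn-(n-r)$.

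For such $\psi$, we get $(\Lambda\chi_u)(\partial)\psi^T\rho=o''v$, with $o''=0$ if $E=0$. Taking $X_\psi=o''[(\Lambda\chi_u)(S)]^{-1}$ proves (ii).

If $p=1$, the $y$-block of $CM$ represents the polynomial
$$C\operatorname{adj}(sI-A+LC)L=\Lambda-\chi. \tag{5}$$
So $\psi^T\mapsto\psi^TA_\rho$ multiplies $\mathsf a$ by $s$ modulo $\chi$, and sends $o$ to $oA$. Since $\mathsf a\mapsto o$ is now bijective, (iii) follows. $\square$

**Theorem 1.** Consider any input, initial state, $h>0$ and $t_0\ge0$.

(i) If $p\ge3$, the rank condition fails.

(ii) If $p=2$ and the rank condition holds, Algorithms 3 and 4 stop and return a gain that solves the output regulation problem.

*Proof:* The rank condition forces the components of $(\rho,v)$ to be linearly independent, since a linear relation multiplied by $\rho_1$ gives a vanishing $f_{H,Y}$. So $\psi\mapsto w_\psi$ is injective. Its values lie in the solution space of $\Lambda\chi_u$, which has dimension $n+r$. Lemma 2(i) gives $p\le2$.

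Let $p=2$, and let the rows of $W$ be a basis of $\mathcal C^\perp$. The components of $\bar w=W\rho-Xv$, with $X$ given by Lemma 2(ii), form a basis of that solution space. Hence $\dot{\bar w}=A_w\bar w$ with $A_w$ Hurwitz. Since $\Lambda(\partial)\eta=0$, also $\eta=\Theta\bar w$ for a constant $\Theta$. The data therefore satisfy exactly
$$\dot\rho=\hat A\rho+B_\rho u+(E_\rho-L_\rho\Theta X)v,\qquad \hat A=A_\rho+L_\rho\Theta W.$$
Comparing coefficients of $\rho$ in $W\dot\rho=A_w(W\rho-Xv)+XSv$ gives $W\hat A=A_wW$.

Thus $\hat A$ and $A_\rho$ agree on $\mathcal C$, and both induce Hurwitz maps on $\mathbb R^N/\mathcal C$. The pairs $(\hat A,B_\rho)$ and $(A_\rho,B_\rho)$ have the same stabilizing gains. Both algorithms learn the Riccati operator of $(\hat A,B_\rho)$ without error, so Lemma 1 applies. $\square$

**Remark 1.** For $p=2$ and $E=0$, the observer poles $-5,-6,-7$ used in [1] make the rank condition impossible. It would make $e^{-5t},e^{-6t},e^{-7t}$ linear functions of $\rho$, and these satisfy a quadratic relation.

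## IV. Main Results

From now on $p=1$. Each statement holds for all $h>0$ outside a countable set. This set may depend on the experiment and on the fixed matrices in the statement.

### A. Least Squares on Exponential Polynomials

A nonzero real scalar exponential polynomial can be written as
$$f(t)=t^le^{\gamma(f)t}\,(U(t)+o(1)), \tag{6}$$
where $U$ is a nonzero trigonometric polynomial. By the Kronecker–Weyl theorem, $U$ is a nonzero analytic function on a torus, evaluated along an equidistributed orbit. Its zero set in the torus has measure zero. Hence $|f(t_0)|\simeq e^{\gamma(f)t_0}$, and $f(t_0)$ has the sign of $U(t_0)$ for most $t_0$.

Call a basis of a space of exponential polynomials *adapted* if its leading parts are linearly independent. One is obtained by successively extending bases of the subspaces $\{f:\gamma(f)\le c\}$. In an adapted basis, the rate of a linear combination is the largest rate of the elements that it uses.

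**Lemma 3.** Let $\mathcal V$ be a space of real exponential polynomials with $\dim\mathcal V\le J$, and let $g\neq0$ be a real exponential polynomial. For a nonzero linear map $T$ on $\mathcal V$, put $\gamma_T=\min\{\gamma(f):Tf\ne0\}$. Then the fit $\hat g$ is unique for all $t_0$ outside a discrete set, and
$$\|T\hat g\|\lesssim e^{(\gamma(g)-\gamma_T)t_0}.$$
If $\gamma(g-f)\ge\gamma(g)$ for all $f\in\mathcal V$, then $\lesssim$ can be replaced by $\simeq$.

*Proof:* It suffices to treat scalar $T$. Take an adapted basis $f_1,\dots,f_l$ with $Tf_1=1$ and $\gamma(f_1)=\gamma_T$. For $j>1$, replace $f_j$ by $f_j-(Tf_j)f_1$. The basis stays adapted, because $Tf_j\ne0$ implies $\gamma(f_j)\ge\gamma_T$.

Put $\Psi_f=[\Psi f_1\ \cdots\ \Psi f_l]$. Let $\Psi_g$ be the same matrix with $g$ in place of $f_1$. Cramer's rule gives
$$T\hat g=\mathsf N/\mathsf D,\qquad \mathsf N=\det(\Psi_f^T\Psi_g),\qquad \mathsf D=\det(\Psi_f^T\Psi_f)\ge0. \tag{7}$$
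These are exponential polynomials in $t_0$, with
$$\gamma(\mathsf D)\le2\sum_j\gamma(f_j),\qquad \gamma(\mathsf N)\le2\sum_j\gamma(f_j)+\gamma(g)-\gamma_T.$$
The terms attaining these bounds are the same determinants formed from the leading parts.

Let $\mathbf f,\mathbf f'$ be two linearly independent $l$-tuples of real analytic functions. Choose $t_0$ at which their Wronskians $\mathsf W,\mathsf W'$ are both nonzero. Taylor expansion gives
$$(\Psi f)_i=\sum_{k\ge0}h^{k+1}f^{(k)}(t_0)\,\frac{i^{k+1}-(i-1)^{k+1}}{(k+1)!}.$$
The last factor is a polynomial of degree $k$ in $i$. So the $l\times l$ minor of $\Psi_{\mathbf f}$ with row set $I$ is $h^{l(l+1)/2}(V_I\mathsf W+O(h))$, where $V_I\ne0$ is a multiple of a Vandermonde determinant. By the Cauchy–Binet formula,
$$\det(\Psi_{\mathbf f}^T\Psi_{\mathbf f'})=h^{l(l+1)}\Big(\mathsf W\mathsf W'\sum_IV_I^2+O(h)\Big).$$
This analytic function of $h$ has only countably many zeros.

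Applied to the leading parts, this shows that the bound on $\gamma(\mathsf D)$ is attained. The extra hypothesis says that $g^\circ$ is independent of the $f_j^\circ$. In that case the bound on $\gamma(\mathsf N)$ is attained too. Now use (6) and (7). $\square$

### B. The Exact Rate of the Learning Error

As in [1], the exploration input is
$$u=K_e\rho+\delta,\qquad \delta=\sum_{j=1}^{\nu}\big(d_je^{\mathrm i\omega_jt}+\bar d_je^{-\mathrm i\omega_jt}\big),$$
with distinct $\omega_j>0$. Put $A_e=A_\rho+B_\rho K_e$. The signal $(\rho,v,\eta)$ is an exponential polynomial. Let $\Sigma$ be its set of exponents, and define
$$\alpha=\gamma(\rho),\qquad \lambda=-\gamma(\eta),\qquad \mu=\max\{-\operatorname{Re}\sigma:\chi_u(\sigma)=0\},$$
with $\mu=0$ if $r=0$.

Call $\sigma\in\Sigma$ *isolated* if it has the following properties.

- It is not an exponent of $v$ or $\eta$, and $\rho_\sigma$ is constant.
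- A relation $\sigma+\tau=\sigma'+\tau'$ in $\Sigma$ forces $\sigma\in\{\sigma',\tau'\}$, except when $\sigma$ is imaginary and $\tau=-\sigma$.

The numbers $\mathrm i\omega_j$ and the roots of $\chi_u$ are called the *probing exponents*.

**Assumption 3 (non-resonant experiment).**

(a) The probing exponents are isolated, and their vectors $\rho_\sigma$ span $\mathbb C^N$. The vectors $\rho_{\mathrm i\omega_j}$ span the complexification of $\mathcal C$.

(b) If $\alpha>0$, some $\sigma_*\in\Sigma$ with real part $\alpha$ is isolated.

(c) $\mu<\lambda<\infty$, and $A_e$ has an eigenvalue with nonpositive real part.

If $\alpha=0$, set $\sigma_*=\mathrm i\omega_1$. In both cases, put $a=\rho_{\sigma_*}$. The next lemma shows that (a) and (b) describe the typical experiment.

**Lemma 4.** Let $\Sigma_0$ consist of the eigenvalues of $A_e$ and $S$ and the roots of $\Lambda$. Suppose that the roots of $\Lambda$ have real parts below $-\mu$, and that $A_e$ has an eigenvalue with nonpositive real part.

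Consider the roots of $\chi_u$ and, if $A_e$ has eigenvalues with positive real part, one rightmost eigenvalue. Suppose that each such $\sigma$ is a simple eigenvalue of $A_e$, and satisfies no relation $\sigma+\tau=\sigma'+\tau'$ in $\Sigma_0$ with $\sigma\notin\{\sigma',\tau'\}$.

Then, for every $\rho(0)$ and $\nu\ge N$, Assumption 3 holds for almost all $(x(0),\omega_j,d_j)$. Moreover, $\alpha$ is the larger of $0$ and the spectral abscissa of $A_e$, and $-\lambda$ is the largest real part of a root of $\Lambda$.

*Proof:* For almost all frequencies, the $\omega_j$ must cancel identically in any relation. The only nontrivial relation that they could add for $\sigma\in\Sigma_0$ is $\sigma+\tau=0$. This is already excluded, since $0$ is a sum of two eigenvalues of $S$.

The vectors $(\mathrm i\omega I-A_e)^{-1}B_\rho d$ span the complexification of $\mathcal C$. By analyticity, so does almost every choice of $\nu\geq N$ of them.

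Let $\psi^T$ be a left eigenvector of $A_e$ for one of the listed $\sigma$. If $\chi_u(\sigma)=0$, the proof of Lemma 2 gives $\Lambda(\partial)\psi^T\rho=ox+o'v$ with $oA=\sigma o$, $oB=0$ and $o\ne0$. So $\psi^T\rho_\sigma$ is a nonconstant affine function of $x(0)$. For the unstable eigenvalue, $\psi^TB_\rho\ne0$, so $\psi^T\rho_\sigma$ is a nonconstant real-affine function of the $d_j$. Hence these modes are present almost surely, and the uncontrollable ones complete the span.

Finally, by observability, $\eta$ contains every root of $\Lambda$ for almost every $x(0)$. $\square$

**Lemma 5.** Under Assumption 3, let $(H,Y)\ne0$, $f=f_{H,Y}$ and $\phi=H\rho+Y^Tv$.

(i) $\gamma(f)\ge\gamma(\phi)-\mu\ge-2\mu$.

(ii) If $\ell\in\mathbb R^N$ and $\ell^Ta\ne0$, then $g=\eta\,\ell^T\rho$ satisfies $\gamma(g-f)\ge\gamma(g)=\alpha-\lambda$.

(iii) Suppose that $E=0$ or $r=0$. If $Y\ne0$, then $\gamma(\phi)\ge0$. For all $Y$, $\gamma(H\rho)\le\gamma(\phi)$.

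*Proof:* Let $\sigma$ be isolated and $\tau\in\Sigma$, excluding the exceptional pair in the definition. Expanding $f$ gives
$$f_{\sigma+\tau}=2\rho_\sigma^T\phi_\tau, \tag{8}$$
without the factor $2$ if $\tau=\sigma$.

(i) If $H\ne0$, then $\phi_\sigma=H\rho_\sigma\ne0$ for some probing $\sigma$. If $H=0$, then $\gamma(\phi)=0$ by Assumption 2. So $\gamma(\phi)\ge-\mu$.

Since $\phi$ is real, it has an exponent $\tau$ with $\operatorname{Re}\tau=\gamma(\phi)$ and $\operatorname{Im}\tau\ge0$. Some probing $\sigma$ has $\rho_\sigma^T\phi_\tau\ne0$, and (8) gives $\gamma(f)\ge\gamma(\phi)-\mu$.

(ii) Let $\tau$ be an exponent of $\eta$ with real part $-\lambda$. Then $g_{\sigma_*+\tau}=\eta_\tau\ell^Ta\ne0$, so $\gamma(g)=\alpha-\lambda$. If $Ha=0$, then (8) gives $f_{\sigma_*+\tau}=0$, and this term survives in $g-f$. If $Ha\ne0$, then (8), applied to $\sigma_*$ and a suitable probing exponent, gives $\gamma(f)\ge\alpha-\mu>\gamma(g)$.

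(iii) Let $Y\ne0$. If $H\mathcal C\ne0$, some $\mathrm i\omega_j$ is an exponent of $\phi$. Otherwise $H\rho$ decays by Lemma 2, while $\gamma(Y^Tv)=0$. The last claim follows from $H\rho=\phi-Y^Tv$. $\square$

By (i), $(H,Y)\mapsto f_{H,Y}$ is injective. Thus $H$ and $Y$ are linear maps on $\mathcal Q$. By Lemma 3, the rank condition holds for all $t_0$ outside a discrete set.

**Theorem 2.** Under Assumptions 1–3, put $\beta=-\min\{\gamma(f_{H,Y}):H\ne0\}$.

(i) $\|\mathcal D\|\simeq e^{(\alpha+\beta-\lambda)t_0}$. The same holds for $\|\mathcal D(P)\|$, for every fixed $P$ with $L_\rho^TPa\ne0$.

(ii) $\mu\le\beta\le2\mu$. If $E=0$ or $r=0$, then $\beta=2\mu$. If $r=1$ and $X_\psi\ne0$ for $0\neq\psi\in\mathcal C^\perp$, then $\beta=\mu$.

(iii) If $E=0$ or $r=0$, then $\|\mathcal D'\|\lesssim e^{(2\alpha+3\mu-\lambda)t_0}$. If also $q=1$ and $L_\rho^TP_0a\ne0$, then $\lesssim$ can be replaced by $\simeq$.

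*Proof:* Part (i). Apply Lemma 3 with $T=H$ to $g_P$, using Lemma 5(ii) with $\ell=PL_\rho$. For the operator norm, let $P$ run through a basis of the symmetric matrices.

Part (ii). Lemma 5(i) gives $\beta\le2\mu$. Choose a left eigenvector of $A_e$ as follows. If $r\ge1$, it annihilates $\mathcal C$ and its eigenvalue has real part $-\mu$. If $r=0$, its eigenvalue has nonpositive real part. Scale it so that its real part $\psi_0$ is a unit vector, and put $w=\psi_0^T\rho$. By (2) and Lemma 2,
$$w=Xv+\bar w,\qquad \gamma(\bar w)\le-\mu, \tag{9}$$
where we may take $X=0$ if $E=0$ or $r=0$. The signal $w\bar w$ lies in $\mathcal Q$ and has $H=\psi_0\psi_0^T$. Its rate is at most $-\mu$, and at most $-2\mu$ if $X=0$.

Now let $r=1$ and $X\ne0$. Suppose that $H\ne0$ and $\gamma(f_{H,Y})<-\mu$. Lemma 5(i) gives $\gamma(\phi)<0$. This forces $H\mathcal C=0$, so $H=c\psi_0\psi_0^T$ and $Y^T=-c\psi_0X$ with $c\neq0$. Then $f_{H,Y}=c(\bar w^2-(Xv)^2)$ has rate $0$, a contradiction.

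Part (iii). For $T=Y$, we have $\gamma_T=-\mu$, by Lemma 5(i),(iii) and the signal $v_1w$. Thus
$$\|Y_0\|\lesssim e^{(\alpha+\mu-\lambda)t_0},$$
with $\simeq$ if $L_\rho^TP_0a\ne0$. The least rate in $\mathcal Q_0$ is $-2\mu$. Expand (4) in the fixed signals $\eta\rho_i$ and $v_j\rho_i$. By Lemma 3, its two terms contribute rates at most $\alpha+2\mu-\lambda$ and $2\alpha+3\mu-\lambda$.

Let $q=1$, so that $v$ is a nonzero constant. If $\ell^Ta\ne0$, then $\gamma(f_{H,\ell^T})\ge\alpha$ for every $H$. To see this, use (8) with $\sigma=\sigma_*$. Either $a^TH\rho_{\mathrm i\omega_j}\ne0$ for some $j$, or $a^TH\rho$ decays and $a^T\phi_0=a^T\ell v\ne0$. By Lemma 3, the fit of $v\,\ell^T\rho$ in $\mathcal Q_0$ has a coefficient of norm $\simeq e^{(\alpha+2\mu)t_0}$.

Take a basis $\ell_1,\dots,\ell_N$ of $\mathbb R^N$ with all $\ell_i^Ta\ne0$. For $P=\ell_i\ell_i^T$, the second term of (4) is $-2(Y_0P_0^{-1}\ell_i)\,v\,\ell_i^T\rho$. The largest of its $N$ contributions has rate $2\alpha+3\mu-\lambda$. It dominates the first term if $\alpha+\mu>0$. If $\alpha=\mu=0$, use $\mathcal D'(P_0)=\mathcal D(P_0)$, which holds because a joint least-squares minimizer also minimizes over $H$ alone. $\square$

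Combining Theorem 2 with Lemma 1 gives the following guarantee.

**Corollary 1.** Under Assumptions 1–3, if $\lambda>\alpha+\beta$, then for most $t_0$ Algorithm 3 stops, solves the output regulation problem, and satisfies the bounds of Lemma 1. In particular, $\lambda>\alpha+2\mu$ suffices. If $E=0$ or $r=0$, the same conclusions hold for Algorithm 4 when $\lambda>2\alpha+3\mu$.

### C. Failure Below the Threshold

We now show that the growing error defeats the algorithm, even though its rank condition holds and the data are exact.

**Theorem 3.** Under Assumptions 1–3, suppose that $E=0$ or $r=0$, that $\kappa=\alpha+2\mu-\lambda>0$, and that $L_\rho^TP_0a\ne0$. The following hold for all choices of the step sizes and the radii $b_j$.

(i) Suppose that $\alpha>0$ and that the exponents with real part $\alpha$ are exactly $\alpha\pm\mathrm i\omega_*$. Suppose also that $\omega_*$ is not a rational combination of the imaginary parts of the other elements of $\Sigma$. Then the waiting times for which Algorithm 3 never stops include a set of density $1/2$.

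(ii) Without the extra conditions in (i), there is a second initial state $(x(0),\rho(0))$, with the same rates, such that for most $t_0$ Algorithm 3 never stops on at least one of the two experiments.

*Proof:* Let $T=\psi_0^TH\psi_0$, with $\psi_0$ as in (9). Then $\gamma_T=-2\mu$. So $\Gamma=-\psi_0^T\mathcal D(P_0)\psi_0$ satisfies $|\Gamma|\simeq e^{\kappa t_0}$.

*Step 1: $\|\mathcal D^2\|\le|\Gamma|$ for most $t_0$.* Take an adapted basis $f_j=f_{H_j,Y_j}$ of $\mathcal Q$, and write $\mathcal D(P)=\sum_jc_j(P)H_j$. Lemma 3 gives
$$\|c_j\|\lesssim e^{(\alpha-\lambda-\gamma(f_j))t_0}.$$
Lemma 5 gives $\gamma(H_j\rho)\le\gamma(f_j)+\mu$. Applying Lemma 3 to $g_{H_j}$, we get
$$\|\mathcal D(H_j)\|\lesssim e^{(\gamma(f_j)+3\mu-\lambda)t_0}.$$
Therefore $\|\mathcal D^2\|\lesssim e^{(\kappa+\mu-\lambda)t_0}$, and $\mu<\lambda$.

*Step 2: for most $t_0$ with $\Gamma>0$, the algorithm never stops.* Put $\xi=1+\|\mathcal D\|/|\Gamma|$, so that $\xi\lesssim1$. We prove by induction that every iterate satisfies
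$$\|\hat{\mathcal R}(P_k)-\mathcal D(P_0)\|\le\Gamma/2. \tag{10}$$
Let $i$ range over the steps accepted since the last reset. There may be none. Then $P_k=P_0+\sum_i\epsilon_i\hat{\mathcal R}(P_i)$. Since $P_k\ge0$, the induction hypothesis gives
$$0\le\psi_0^TP_k\psi_0\le\|P_0\|-\frac\Gamma2\sum_i\epsilon_i.$$
Hence $\sum_i\epsilon_i\le2\|P_0\|/\Gamma$. It follows that $P_k$ and all these $P_i$ are $O(\xi)$. By Step 1,
$$\hat{\mathcal R}(P_k)-\mathcal D(P_0)=\mathcal R(P_k)+\sum_i\epsilon_i\big(\mathcal D(\mathcal R(P_i))+\mathcal D^2(P_i)\big)=O(\xi^3).$$
The constant is independent of $k$, $t_0$ and the step sizes. For most $t_0$ this bound is below $\Gamma/2$, which proves (10). Consequently $\|\hat{\mathcal R}(P_k)\|\ge\Gamma/2>\varepsilon$ for all $k$.

It remains to find the sign of $\Gamma=-\mathsf N/\mathsf D$ in (7), where $g=g_{P_0}$.

*Step 3: proof of (i).* The vector $a$ is an eigenvector of $A_e$ for a nonreal eigenvalue. So there are real coordinates $(\rho_1,\rho_2,\rho')$ with
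$$\rho_1^\circ=e^{\alpha t}\cos\omega_*t,\qquad \rho_2^\circ=e^{\alpha t}\sin\omega_*t,\qquad \gamma(\rho')<\alpha.$$
Call a signal even or odd if all its frequencies contain $\omega_*$ with an even or odd coefficient, respectively. Split $\mathcal Q$ by the degree in $(\rho_1,\rho_2)$.

- Elements of degree $0$ have even leading parts and rates below $2\alpha$.
- Elements of degree $1$ have odd leading parts and rates in $[\alpha-\mu,2\alpha)$. Here we use that every nonzero linear function of $(\rho,v)$ has rate at least $-\mu$.
- Elements of degree $2$ have even leading parts and rate $2\alpha$.

The union of adapted bases of the three parts is therefore adapted. Its elements of rate $-2\mu$ have degree $0$. So the normalization in Lemma 3 keeps every leading part even or odd, and $f_1^\circ$ is even.

In $\mathsf N^\circ$, each $f_j^\circ$ with $j>1$ occurs twice, while $f_1^\circ$ and the odd signal $g_{P_0}^\circ$ occur once. Thus $\mathsf N^\circ$ is odd. Shifting the $\omega_*$-phase by $\pi$ preserves Haar measure and changes the sign of the function $U$ in (6). Hence $\{t_0:\mathsf N<0\}$ has density $1/2$.

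*Step 4: proof of (ii).* Let $(x^f,\rho^f)$ collect the terms of $(x,\rho)$ whose exponents have real part at most $-\lambda$. It solves the closed-loop equations with $v=0$ and $\delta=0$. Subtracting twice this solution gives a second experiment, which satisfies Assumption 3 and has observer error $-\eta$. The signal $f_{H,Y}$ becomes
$$f_{H,Y}-4\phi^T\rho^f+4(\rho^f)^TH\rho^f.$$
By Lemma 5(i) and $\lambda>\mu$, its leading part is unchanged. The leading part of $g_{P_0}$ changes sign, and so does $\mathsf N^\circ$. For most $t_0$, one of the two experiments therefore has $\Gamma>0$. $\square$

Theorem 3 uses the reset rule. The next result applies to every method of solving the learned equation, and allows indefinite or arbitrarily large solutions.

**Theorem 4.** Under Assumptions 1–3, let the plant be controllable and $\lambda<\alpha$. Suppose that the real number $\alpha$ is the only exponent with real part $\alpha$, and that $L_\rho^TP^*a\ne0$. Then there is $c>0$ such that, for most $t_0$, no symmetric $P$ satisfies both
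$$\|\hat{\mathcal R}(P)\|\le c\qquad\text{and}\qquad\|R^{-1}B_\rho^TP+K^*\|\le c. \tag{11}$$

*Proof:* For $\gamma\ge0$, let $V_\gamma$ be spanned by the real and imaginary parts of all vector coefficients of $\rho$ at exponents with real part at least $\gamma$. Then $V_0=\mathbb R^N$ and $V_\alpha=\mathbb Ra$. Each $V_\gamma$ is $A_e$-invariant, because the growing terms of $\rho$ solve $\dot\rho=A_e\rho$.

Take a basis $a_1=a,a_2,\dots,a_N$ compatible with these nested subspaces. Let $\gamma_i$ be the largest $\gamma$ with $a_i\in V_\gamma$. Writing $\rho=\sum_i\rho_ia_i$, we have $\gamma(\rho_i)\le\gamma_i$. Also $\gamma_i<\gamma_1=\alpha$ for $i>1$.

Let $\Delta_i$ be the $H$-part of the fit of $2\eta\rho_i$. Then
$$\mathcal D(P)=\sum_i(L_\rho^TPa_i)\Delta_i. \tag{12}$$
If $Ha_l\ne0$, Lemma 5 gives $\gamma(f_{H,Y})\ge\gamma(H\rho)\ge\gamma_l$. By Lemma 3,
$$\|\Delta_ia_l\|\lesssim e^{(\gamma_i-\gamma_l-\lambda)t_0}.$$
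Define the weighted norm $|\Xi|=\max_le^{(\gamma_l-\alpha)t_0}\|\Xi a_l\|$. For most $t_0$ and all $P$, we obtain
$$|\mathcal D(P)|\le e^{-\lambda t_0/2}|P|. \tag{13}$$
Uniformly in $t_0$, $|\Xi|=O(\|\Xi\|)$. By the invariance of the $V_\gamma$, also $|\Xi A_e|=O(|\Xi|)$.

Suppose that (11) holds with $c\le1$, and put $\Pi=P-P^*$. All constants below are independent of $c$, $P$ and $t_0$. Since $B_\rho^T\Pi=O(c)$, expanding $\mathcal R$ at $P^*$ gives
$$Z:=A_e^T\Pi+\Pi A_e=-\mathcal D(P)+O(c). \tag{14}$$
The pair $(A_e,B_\rho)$ is controllable by Lemma 2(i), and
$$B_\rho^T(A_e^T)^{k+1}\Pi=B_\rho^T(A_e^T)^kZ-B_\rho^T(A_e^T)^k\Pi A_e.$$
Hence $\Pi=\sum_{k<N}(M_kZ+M_k'B_\rho^T\Pi)A_e^k$ for constant matrices $M_k,M_k'$. By (13) and (14),
$$\Pi=\Pi_1+\Pi_2,\qquad \|\Pi_1\|=O(c),\qquad |\Pi_2|=O(e^{-\lambda t_0/2}|P|).$$
For large $t_0$ this implies $|P|=O(1)$. Therefore
$$L_\rho^TPa_1=L_\rho^TP^*a+O(c)+o(1),$$
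and $e^{(\gamma_i-\alpha)t_0}\|Pa_i\|$ is exponentially small for $i>1$. Fix $c$ so small that $L_\rho^TPa_1$ stays away from zero.

Choose $j$ such that $z_0=\rho_{\mathrm i\omega_j}$ has $\psi_0^Tz_0\ne0$, and put $T(H)=\bar z_0^THz_0$. By (9) and Lemma 5(i), $\gamma_T=0$. Lemmas 3 and 5(ii) give
$$|T(\Delta_1)|\simeq e^{(\alpha-\lambda)t_0},\qquad |T(\Delta_i)|\lesssim e^{(\gamma_i-\lambda)t_0}.$$
The first term of (12) dominates, so $|T(\mathcal D(P))|\ge e^{(\alpha-\lambda)t_0/2}$ for most $t_0$.

On the other hand, $A_ez_0=\mathrm i\omega_jz_0-B_\rho d_j$ gives
$$T(Z)=-2\operatorname{Re}(\bar z_0^T\Pi B_\rho d_j)=O(c).$$
This contradicts (14). $\square$

**Remark 2.** These results leave the model-based theorems of [1] intact. They concern the omission of $\eta$ from the data equation. Being asymptotic in $t_0$, they do not exclude success at a particular waiting time.

## V. Removing the Threshold

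The modes of $\eta$ and $v$ are known, so they can be cancelled before any product is formed. Cancelling a transient by delayed copies of a signal is the idea of the finite-time observer [14]. References [10], [11] use the same known modes as additional regressors.

For a delay $\vartheta>0$, let $\pi(s)=\sum_j\pi_js^j=\prod_\sigma(s-e^{\sigma\vartheta})$. The product is over the roots of $\Lambda$ and the eigenvalues of $S$, with multiplicity. For any signal $f$, put
$$\tilde f(t)=\sum_{j=0}^{n+q}\pi_jf(t+j\vartheta).$$

**Theorem 5.** Let $p=1$, let Assumptions 1, 2 and 3(a) hold, and let $\Lambda$ and $\chi_u$ be coprime. Take $J\ge N(N+1)/2$. For all but countably many $\vartheta$, and all $t_0$ outside a discrete set, the equation
$$\Psi(\tilde\rho^TH\tilde\rho)=\Psi\big(\partial(\tilde\rho^TP\tilde\rho)-2\tilde u^TB_\rho^TP\tilde\rho\big)$$
has the unique symmetric solution $H=A_\rho^TP+PA_\rho$. The iteration based on it stops and solves the output regulation problem, whatever the values of $\alpha$, $\mu$ and $\lambda$.

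*Proof:* By the Cayley–Hamilton theorem, $\tilde\eta=0$ and $\tilde v=0$. Hence $\dot{\tilde\rho}=A_\rho\tilde\rho+B_\rho\tilde u$, and the stated $H$ is a solution.

For a probing exponent $\sigma$, we have $\tilde\rho_\sigma=\pi(e^{\sigma\vartheta})\rho_\sigma$. The factor is nonzero for all but countably many $\vartheta$. If $H\ne0$, two probing exponents satisfy $\rho_\sigma^TH\rho_\tau\ne0$. As in (8), $\tilde\rho^TH\tilde\rho\ne0$. Lemma 3 gives uniqueness, and Lemma 1 applies with $\mathcal D=0$. $\square$

**Remark 3.** We also have $\tilde y=CM\tilde\zeta$ for every $E$. The output-weighted cost of [1, Section V], which is evaluated there only for $E=0$, is thus available exactly from the differenced data.

## VI. Examples

Let $K_e=0$. By (5), the characteristic polynomial of $A_e$ is $\Lambda^m\chi\det(sI-G_1)$. In each example $\rho(0)$ is arbitrary, and the conclusions hold for almost every $x(0)$ and almost every exploration signal with at least $N$ tones.

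### A. A First-Order Plant

Take $\dot x=2x+u$, $y=x$, $S=0$, $G_2=1$, $\Lambda=s+1$, $Q=I$ and $R=1$. Then
$$A_\rho=\begin{bmatrix}-1&0&0\\1&2&0\\1&3&0\end{bmatrix},\qquad B_\rho=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad L_\rho=\begin{bmatrix}0\\1\\1\end{bmatrix}.$$
Lemma 4 applies with $\alpha=2$ and $\lambda=1$. The vector $a$ is a nonzero multiple of $a_0=\operatorname{col}(0,2,3)$.

Write $B_\rho^TP^*=[k_1\ k_2\ k_3]$. The Riccati equation gives $k_3^2=1$ and
$$L_\rho^TP^*a_0=(k_2^2-1)/2+k_2k_3.$$
The characteristic polynomial of $A_\rho+B_\rho K^*$ is a monic Hurwitz cubic. Its value at $0$ is $k_3$, and its value at $2$ is $2k_2+3k_3>8$. Hence $k_3=1$, $k_2>5/2$ and $L_\rho^TP^*a_0>0$.

The observer error decays like $e^{-t_0}$, yet $\|\hat{\mathcal R}(P^*)\|\simeq e^{t_0}$. By Theorem 4, for most $t_0$ no accurate solution of the learned equation gives a gain near $K^*$.

### B. A Stabilizable Plant

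Keep the observer poles $-5,-6,-7$ and the exosystem eigenvalues $\pm\mathrm i$ of [1]. Take $E=0$ and
$$A=\begin{bmatrix}1&\sqrt2&0\\-\sqrt2&1&0\\0&0&-2.2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&1\end{bmatrix}.$$
A forbidden relation for $-2.2$ is impossible, because all other elements of $\Sigma_0$ have integer real parts. For $\sigma=1+\mathrm i\sqrt2$, comparing multiples of $\sqrt2$ forces $\tau=\bar\sigma$ and $\sigma',\tau'\notin\{\sigma,\bar\sigma\}$. The real parts then disagree.

So Lemma 4 applies, with $\kappa=1+4.4-5=0.4$. By Theorem 3(i), for almost every $P_0$, Algorithm 3 never stops for at least half of all waiting times. This occurs although every observer pole is more than twice as large in modulus as every plant pole.

### C. An Arbitrary Observer

Fix any $\Lambda$ of degree $n\ge2$ and any $P_0>0$. Consider the open set of plants whose rightmost eigenvalues are one simple nonreal pair $\sigma_*,\bar\sigma_*$, with real part larger than the decay rate of the slowest root of $\Lambda$.

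Almost every such plant is controllable, satisfies Assumption 1, and has the rational independence required in Theorem 3(i). As in the previous example, $\sigma_*$ then satisfies no forbidden relation.

Moreover, $a$ is proportional to $(\sigma_*I-F_0)^{-1}L_\rho$. The rational function $L_\rho^TP_0(sI-F_0)^{-1}L_\rho$ is nonzero, since $L_\rho^TP_0L_\rho>0$. So $L_\rho^TP_0a\ne0$ for all but finitely many $\sigma_*$.

Theorem 3(i) therefore applies to almost every plant in this set. With $K_e=0$, no observer polynomial of degree at least two makes waiting sufficient for all controllable plants.

## VII. Conclusions

For controllable or disturbance-free single-output plants under non-resonant experiments, the error in Algorithm 3 of [1] has the exact rate $\alpha+2\mu-\lambda$. Thus, although VI needs no stabilizing initial gain, the waiting step needs an observer that outruns both the growth of the data and twice the decay of the uncontrollable modes. Below this threshold, the iteration can run forever, and the learned equation can exclude the optimal gain. A finite difference of the data removes the restriction.

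We have not determined the behavior for $\lambda\le\mu$, at the threshold itself, or for exponentially growing exogenous signals. For Algorithm 4, the lower bound concerns the learned operator and is proved for constant exogenous signals only.
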